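# Mutual information of a long finite-mode Kerr channel with random dispersion ripple at large SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear Schrödinger channel truncated to $M'\ge5$ frequency modes, of which $M\ge2$ carry the input. Amplifiers add Gaussian noise to all modes, and the receiver observes all modes. Every span has an independent random phase ripple, which may be arbitrarily weak and is known to the receiver. The frame is at least as long as the walk-off in one span. We fix the numbers of modes, a bounded continuous input density and any nonzero nonlinearity, and let the number of spans $n$ grow in proportion to $\log\mathrm{SNR}$. We prove that the propagation is chaotic and that, to leading order, the mutual information is the input average of
$$\max\{\log\mathrm{SNR},\ \min(M\log\mathrm{SNR}-\sigma n,\ M'\log\mathrm{SNR}-hn)\}.$$
Here $h>0$ is the sum of the positive Lyapunov exponents, and $\sigma$ is a partial sum that vanishes exactly when $2M\le M'+2$. In that case nonlinearity causes no loss at leading order until the entropy it produces has filled the empty modes.

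## I. Introduction

A chaotic system with weak noise produces entropy at a rate set by its Lyapunov exponents [1–4]. One may expect a signal sent through such a system to lose information at the same rate. However, the mutual information of the input $X$ and the output $Y$ is a difference of two entropies,
$$I_{P[X]}=H[Y]-H[Y|X]=\Big\langle\log\frac{P[Y|X]}{P_{out}[Y]}\Big\rangle ,\tag{1}$$
and chaos can increase both. Here $P[X]$, $P[Y|X]$ and $P_{out}[Y]$ are the input, conditional and output densities. For a linear channel with $M$ complex inputs, Eq. (1) gives $M\log\mathrm{SNR}$ at large signal-to-noise ratio [5].

In optical fiber, the conventional lower bounds on capacity reach a maximum and then decrease with power [6,7], but they do not establish a true limit [8]. Sharp asymptotics are known without dispersion [9,10]. With dispersion there is the upper bound $\log(1+\mathrm{SNR})$ per propagating mode [11], and there are high-power results for split-step models [12].

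Terekhov, Reznichenko and Turitsyn [13] considered the nonlinear Schrödinger equation (NLSE) with a signal in $M$ modes and noise in $M'\gg M$ modes. Expanding around the noiseless solution, they found a Gaussian conditional density with normalization factor $\Lambda=\Lambda_1\Lambda_2$. The factor $\Lambda_2$ belongs to the empty modes and cancels in Eq. (1):
$$I_{P[X]}=H[X]-M+\langle\log\Lambda_1\rangle .\tag{2}$$
They evaluated the last term to second order in the nonlinearity and found a loss. A low-noise formula in terms of scattering data, for equal signal and noise bands, was obtained in Ref. [14]. These works leave open how the loss behaves when the accumulated nonlinearity is large, and what replaces Eq. (2) once the noise has been amplified to the size of the signal.

We answer both questions, to leading order in $\log\mathrm{SNR}$, for the $M'$-mode channel with lumped amplifiers and a known random dispersion ripple. The numbers of modes and the input distribution are fixed, and no expansion in nonlinearity is made. The cancellation of $\Lambda_2$ turns out to persist until $\Lambda_2$ falls to order one. Up to that distance, an input that fills at most half of the band keeps the Shannon value. After it, information is lost at the full rate of entropy production, until only the contribution of two conserved quantities remains.

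Several ingredients have earlier sources. Noiseless chaotic maps were proposed as analog codes in Ref. [15], and Ref. [16] gives a nondispersive example in which spectral broadening helps. We prove chaos by Ledrappier's criterion [17] and a Lie algebra computation, a strategy related to those used for fluid models [18,19]. We also adapt the ideas of transversality [20] and shadowing [21].

Section II gives the model and the main theorems. Section III treats the Lyapunov exponents, and Section IV the two densities in Eq. (1). In Section V we obtain the mutual information and compare it with Eq. (2). Two lemmas are proved in the Supplementary Materials.

## II. Channel model and main results

The field has period $T$ and consists of $M'$ modes with consecutive frequencies $\omega_k$ at spacing $\Delta=2\pi/T$. The total bandwidth is $W'=M'\Delta$. Within a span,
$$\partial_z\psi_k=i\beta\omega_k^2\psi_k+i\gamma\sum_{a+b-c=k}\psi_a\psi_b\bar\psi_c ,\tag{3}$$
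where all indices run from $1$ to $M'$. Let $\Phi$ be the evolution over a span of length $\ell>0$. The ripple acts by $(R_\theta\psi)_k=e^{i\theta^{(k)}}\psi_k$, and we put $f_\theta=\Phi\circ R_\theta$. The channel is
$$Y_0=X+\epsilon\xi_0,\qquad Y_j=f_{\theta_j}(Y_{j-1})+\epsilon\xi_j,\qquad Y=Y_n ,\tag{4}$$
where the $\xi_j$ are standard complex Gaussian vectors in $\mathbb C^{M'}$. All of $X,\theta_j,\xi_j$ are independent. We assume the following throughout.

**(a)** $M'\ge5$, $\gamma\ne0$ and $T\ge2|\beta|\ell W'$. Thus the frame is at least as long as the walk-off across the band in one span.

**(b)** The $\theta_j$ have a common bounded density, whose support may be arbitrarily small. The receiver knows $\theta=(\theta_1,\theta_2,\dots)$, and all densities in Eq. (1) are conditioned on it.

**(c)** $X$ lies in the space $V$ of $M$ consecutive modes, $2\le M\le M'$. It has a bounded continuous density on $V$ and finite average power. The Gaussian input of Ref. [13] is an example.

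We set $\mathrm{SNR}=\langle|X|^2\rangle/[M(n+1)\epsilon^2]$ and take the limit
$$\epsilon\to0,\qquad n/\log\mathrm{SNR}\to\tau\in(0,\infty),\tag{5}$$
with everything else fixed. Then $\epsilon^{-2}=e^{n/\tau+o(n)}$.

We identify $\mathbb C^{M'}$ with $\mathbb R^{2M'}$. Write $F_j=f_{\theta_j}\circ\dots\circ f_{\theta_1}$, and let $x_j=F_j(X)$ be the noiseless trajectory.

**Theorem 1.** *Under (a)–(c), for almost every $(X,\theta)$ the matrices $DF_j(X)$ have Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_{2M'}$, with $\lambda_{2M'+1-i}=-\lambda_i$. Exactly four of them vanish, so that $\lambda_{M'-2}>0$.*

The exponents may depend on $(X,\theta)$. Define
$$h=\sum_{i\le M'-2}\lambda_i,\qquad \sigma=\sum_{2(M'-M)<i\le M'-2}\lambda_i .\tag{6}$$
By Theorem 1, $h>0$, and $\sigma=0$ if and only if $2M\le M'+2$.

**Theorem 2.** *Under (a)–(c), in the limit (5),*
$$\frac1{\log\mathrm{SNR}}\log\frac{P[Y|X]}{P_{out}[Y]}\ \longrightarrow\ \max\{1,\ \min(M-\tau\sigma,\ M'-\tau h)\}\tag{7}$$
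*in $L^1$ with respect to $(X,\theta,\xi)$. In particular, $I_{P[X]}/\log\mathrm{SNR}$ converges in $L^1$ with respect to $\theta$ to the average of the right-hand side over $X$.*

For $2M\le M'+2$, which includes the regime $M'\gg M$ of Ref. [13], the limit is as follows.

| Distance | Limit in Eq. (7) |
|---|---|
| $\tau h\le M'-M$ | $M$ |
| $M'-M\le\tau h\le M'-1$ | $M'-\tau h$ |
| $\tau h\ge M'-1$ | $1$ |

## III. Lyapunov exponents of the channel

*Symmetries.* Each $f_\theta$ is a real-analytic symplectic diffeomorphism. With $N_k=|\psi_k|^2$, it conserves
$$\Pi=\Big(\sum_k N_k,\ \sum_k kN_k\Big).$$
It commutes with phase and time shifts, whose generators form the space $\mathfrak g$ of matrices $i\,\mathrm{diag}(s+tk)$, $s,t\in\mathbb R$. Functions unchanged by these shifts are called *invariant*.

Let $x$ have at least two nonzero components. Then $\mathfrak gx$ has dimension two, and its symplectic complement is $Z_x=\ker d\Pi(x)\supset\mathfrak gx$. The quotient $\mathcal E_x=Z_x/\mathfrak gx$ is a symplectic space of dimension $2(M'-2)$.

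We call a linear space of invariant functions *full at $x$* if:

1. every covector annihilating $\mathfrak gx$ equals $dH(x)$ for some $H$ in the space;
2. every quadratic form with $\mathfrak gx$ in its kernel is the Hessian at $x$ of some $H$ in the space with $dH(x)=0$.

Equivalently, the jets $(dH(x),d^2H(x))$ span a space of the largest dimension that invariance allows. We call $(x,\theta_1,\dots,\theta_J)$ *flexible* if the span of the functions $N_k\circ F_j$, $0\le j<J$, is full at $x$. This is an open condition.

**Lemma 1.** *For some $J$, almost every $(x,\theta_1,\dots,\theta_J)$ is flexible, both when $x$ ranges over $V$ and when it ranges over $\mathbb C^{M'}$.*

The proof is in Supplement A. We fix this $J$.

Let $\mathsf X_H$ denote the Hamiltonian vector field of $H$. Then
$$\partial F_J/\partial\theta_{j+1}^{(k)}=DF_J\,\mathsf X_{N_k\circ F_j}.\tag{8}$$
At a flexible point, the ripple can therefore move $x_J$ in every direction of $Z_{x_J}$. With $x_J$ fixed, it can also produce every variation of the induced symplectic map $\bar A:\mathcal E_x\to\mathcal E_{x_J}$. Submersions preserve absolute continuity, and $\Pi$ has rank two almost everywhere on $V$. This gives two facts.

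**(F1)** For almost every $x$ in $V$ or in $\mathbb C^{M'}$, the law of $\bar A$ given $x$ and $x_J$ is absolutely continuous on the set of symplectic isomorphisms.

**(F2)** The law of $F_J(X)$ is absolutely continuous on $\mathbb C^{M'}$.

We use the following form of Ledrappier's theorem [17]. Let $z_j=\mathsf T_{\theta_j}z_{j-1}$ be a stationary Markov chain driven by independent, identically distributed $\theta_j$. Let $A(z,\theta)$ be invertible matrices with $\log\|A^{\pm1}\|$ integrable. If all Lyapunov exponents of their product coincide, then there is a measurable family of probability measures $\mu_z$ on projective space such that $A(z,\theta)_*\mu_z=\mu_{\mathsf T_\theta z}$ almost surely. For a nonergodic chain this applies to each ergodic component.

*Proof of Theorem 1.* First take $x_0$ standard Gaussian on $\mathbb C^{M'}$ and a two-sided ripple sequence. The process $x_j$ is stationary, because $f_\theta$ preserves norm and volume. Since $\log\|(Df_\theta)^{\pm1}\|\le C(1+|x|^2)$, the Oseledets theorem applies [22]. Symplecticity makes the spectrum symmetric.

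For $a\in\mathfrak g$ we have $DF_j\,ax_0=ax_j$. This vector is bounded, and for $a\neq0$ recurrence prevents it from tending to zero. Hence $\mathfrak gx$ and its dual $\mathbb R^{2M'}/Z_x$ contribute four zero exponents. The others are the exponents on $\mathcal E_x$.

Let $U_j\subset\mathcal E_{x_j}$ be the unstable Oseledets subspace. It is isotropic and depends only on $x_j$ and the past ripple. So $z_j=(x_j,U_j)$ is a chain of the kind described above. All exponents on $U^\perp/U$ vanish, where $U^\perp$ is the symplectic complement.

Suppose that $U^\perp/U\ne0$ with positive probability. On this invariant event, Ledrappier's theorem says that the map induced by $\bar A$ sends $\mu_{z_0}$ to $\mu_{z_J}$. By (F1), this induced map has an absolutely continuous law given $z_0$ and $z_J$. The stabilizer of $\mu_{z_0}$ in the symplectic group therefore has positive Haar measure. It is then open, and so it is the whole group.

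This is impossible. A measure on projective space invariant under unitary maps is uniform, and the uniform measure is not invariant under squeezing. Hence $U^\perp=U$, and no exponent on $\mathcal E_x$ vanishes.

Finally, $F_J(X)$ is independent of the later ripple. By (F2), the almost sure properties of the stationary process hold for the band-limited input as well. ∎

Choose a basis $b_i(0)$ such that $b_i(j)=DF_j(X)b_i(0)$ has exponent $\lambda_i$, and let $b_i^*(j)$ be the dual basis. The determinant of the $b_i(j)$ is constant and $\sum\lambda_i=0$. Cramer's rule then gives
$$|b_i(j)|\le e^{\lambda_ij+o(j)},\qquad |b_i^*(j)|\le e^{-\lambda_ij+o(j)} .\tag{9}$$
The space $\mathfrak gX$ contains no nonzero vector with negative exponent. Pairing $ax_j$ with those $b_i^*(j)$ that have $\lambda_i\ge0$, we obtain
$$|ax_j|\ge e^{-o(n)}|a|\qquad(a\in\mathfrak g,\ j\le n).\tag{10}$$

**Lemma 2.** *Let $q=\min\{2(M'-M),M'-2\}$. Almost surely the basis can be chosen so that the span $E$ of its last $q$ vectors satisfies $E\cap V=0$. If $2M\le M'+2$, the vectors of $V$ with nonpositive exponent form a space of dimension at most four.*

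*Proof.* Choose the basis at step $J$ as a measurable function of $x_J$ and the later ripple. Decaying solutions lie in $Z$, are symplectically orthogonal to each other, and avoid $\mathfrak gx$. So $E$ gives an isotropic $q$-plane $\bar E\subset\mathcal E_{x_J}$.

The space $\bar V=(V\cap Z_X)/\mathfrak gX$ is symplectic of dimension $2(M-2)$, and its complement has dimension $2(M'-M)$. Take the graph of an antisymplectic embedding of the smaller of these spaces into the larger. If $\bar V$ is the smaller, add a Lagrangian subspace of the unused part of the complement. The result is an isotropic $q$-plane that meets $\bar V$ only at zero.

The symplectic group is transitive on isotropic $q$-planes. Hence $\bar A\bar V\cap\bar E\ne0$ is a proper algebraic condition on $\bar A$, and by (F1) it has probability zero. This proves the first claim.

If $2M\le M'+2$, then $q=M'-2$, and $\bar E$ contains all vectors of $\mathcal E_{x_J}$ with nonpositive exponent. A vector of $V\cap Z_X$ with nonpositive exponent therefore lies in $\mathfrak gX$. Since $Z_X$ has codimension two, the second claim follows. ∎

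## IV. Conditional and output densities at small noise

We treat the two densities together, using an index $m\in\{0,M\}$.

| $m$ | $p_m(Y)$ | $V_m$ | $X'$ | $s_m$ |
|---|---|---|---|---|
| $0$ | $P[Y\vert X]$ | $\{0\}$ | $X$ | $1$ |
| $M$ | $P_{out}[Y]$ | $V$ | independent copy of $X$ | $0$ |

Put
$$q=\min\{2(M'-m),M'-2\},\qquad h_m=\lambda_1+\dots+\lambda_q,\qquad \lambda_*=\lambda_{q+1}.$$
Thus $h_0=h$ and $h_M=h-\sigma$.

**Proposition.** *Under (a)–(c), in the limit (5), in probability,*
$$\frac{\log p_m(Y)}{\log\mathrm{SNR}}\to\max\{M'-m-\tau h_m,\ s_m\}.\tag{11}$$

The first term comes from paths close to the transmitted one. The second comes from paths that differ from it and meet it again. Statements about the noisy path below hold with probability tending to one, and $o(n)$ is understood in probability.

### The linearized problem

Let $A_j=Df_{\theta_j}(x_{j-1})$ and $d=2M'-q$. By the symmetry of the spectrum,
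$$\lambda_i\ge-\lambda_*\ \ (i\le d),\qquad \lambda_i\le-\lambda_*\ \ (i>d),\qquad \sum_{i\le d}\lambda_i=h_m .$$
By Lemma 2 there is a projection $B_0$ onto $\mathrm{span}\{b_i(0):i>d\}$ that vanishes on $V_m$. Define also
$$B_nv=\big(e^{\lambda_in}\langle b_i^*(n),v\rangle\big)_{i\le d},$$
so that $\|B_n\|\le e^{o(n)}$. On sequences $v_0,\dots,v_n$ consider the operator
$$\mathcal Tv=\big((v_j-A_jv_{j-1})_{1\le j\le n},\ B_0v_0,\ B_nv_n\big).$$
We use the maximum norm in which a quantity at step $j$ is divided by $e^{\lambda_*(n-j)}$.

**Lemma 3.** *Almost surely $\|\mathcal T^{-1}\|\le e^{o(n)}$. If $\max_j\|\tilde A_j-A_j\|$ is exponentially small in $n$, then the map*
$$v_0\mapsto(B_0v_0,\ B_n\tilde A_n\cdots\tilde A_1v_0)\tag{12}$$
*has determinant of modulus $e^{nh_m+o(n)}$.*

*Proof.* Let $\|\mathcal Tv\|\le1$, and put $g_j=v_j-A_jv_{j-1}$. The coordinates $c_i(j)=\langle b_i^*(j),v_j\rangle$ have increments $\langle b_i^*(j),g_j\rangle$. By Eq. (9), these are at most
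$$e^{\lambda_*n-(\lambda_i+\lambda_*)j+o(n)}.\tag{13}$$
For $i\le d$ the main exponent is nonincreasing in $j$. Summing backwards from $j=n$ bounds $c_i(j)$ by (13). These coordinates at $j=0$, together with $B_0v_0$, determine the remaining $c_i(0)$. For $i>d$ the main exponent is nondecreasing, and summing forwards gives the same bound. Multiplying by $|b_i(j)|$ proves the first claim.

For $\tilde A_j=A_j$, the determinant of (12) is a nonzero constant times $\prod_{i\le d}e^{\lambda_in}$. In general, elimination of $v_1,\dots,v_n$ shows that it equals, up to sign, the determinant of $\mathcal T$ built from the $\tilde A_j$. That operator is $\mathcal T(1+\mathcal R)$, where $\mathcal R$ is exponentially small and acts in dimension $O(n)$. Hence $\det(1+\mathcal R)\to1$. ∎

### The reference trajectory

The noisy path can depart from $x_j$ before step $n$. It nevertheless stays close to another typical noiseless trajectory.

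**Lemma 4.** *One can couple $(X,\theta,\xi)$ to a copy $(X^*,\theta^*)$ of $(X,\theta)$, with noiseless trajectory $x_j^*$, so that with probability tending to one $\theta_j^*=\theta_j$ for all $j>J$ and*
$$|X^*-X|+\max_{j\le J}|\theta_j^*-\theta_j|+\max_{j\le n}|x_j^*-Y_j|\le\epsilon e^{o(n)} .$$

The proof is in Supplement B. The two pairs have the same law and their distance tends to zero. By Lusin's theorem, the difference of their Lyapunov exponents tends to zero in probability. In the rest of this section, $A_j$, $B_0$, $B_n$ and the exponents refer to $(X^*,\theta^*)$.

Let $Y'_j$ be a second path of the channel with input $X'$, the same ripple, and independent noise $\xi'$. If $\varphi$ is the density of $\epsilon\xi_j$, then
$$p_m(Y)=\mathbb E'\,\varphi\big(Y_n-f_{\theta_n}(Y'_{n-1})\big),\tag{14}$$
where $\mathbb E'$ averages over the second path. Put $v_j=Y'_j-Y_j$ for $j<n$, and $v_n=0$.

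We may assume that all $|\xi_j|\le n$. In Eq. (14) we may also restrict to paths with all $|\xi'_j|\le n$ and $|Y_n-f_{\theta_n}(Y'_{n-1})|\le n\epsilon$, at an error $O(e^{-n^2/2})$.

Fix $0<\kappa<1/(4\tau)$ and put $\delta=e^{-\kappa n}$, so that $n\epsilon\ll\delta^2$. Split Eq. (14) into $p^{near}$, from paths with $\max_j|v_j|\le\delta$, and the remainder $p^{far}$.

### Nearby paths

Fix kicks $\xi'_1,\dots,\xi'_n$ of size at most $n$. Let $y'_j$ be the resulting path from a free initial point $y'_0$, and put $u_j=y'_j-Y_j$. Consider
$$\mathcal B(y'_0)=(B_0u_0,\ B_nu_n).$$
On the set where $\max_j|u_j|\le\delta$, Lemmas 3 and 4 show that $\mathcal B$ has Jacobian $e^{nh_m+o(n)}$. It is also injective there. Indeed, by the mean value formula the difference of two such paths evolves by matrices $A_j+O(\delta)$, and (12) is invertible.

Now condition on $\xi'_1,\dots,\xi'_{n-1}$ and set the last kick to zero. A path contributing to $p^{near}$ has $|u_n|\le n\epsilon$ and $\mathrm{dist}(u_0,V_m)\le2n\epsilon$. Hence $|\mathcal B|\le\epsilon e^{o(n)}$, and $Y'_0$ lies in a set of volume at most $\epsilon^{2M'}e^{-nh_m+o(n)}$. The density of $Y'_0$ is at most $C\epsilon^{-2(M'-m)}$, and $\varphi\le\epsilon^{-2M'}$. Therefore
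$$p^{near}\le\epsilon^{-2(M'-m)}e^{-nh_m+o(n)} .\tag{15}$$

### Distant paths

**Lemma 5.** *There is a constant $C_0$, depending only on $M'$ and $J$, such that $p^{far}\le\delta^{-C_0}\epsilon^{-2s_m}$ with probability tending to one.*

*Proof.* By the ergodic theorem and (F2), we can choose $R$ and a compact set of flexible points so that, with probability arbitrarily close to one, $|X|\le R$ and the reference trajectory visits this set with positive frequency. The gaps between visits up to step $n$ are then $o(n)$. By Lemma 4, $(Y_j,\theta_{j+1},\dots,\theta_{j+J})$ visits a slightly larger compact set $\mathcal F$ of flexible points with gaps $o(n)$. Moreover, Eq. (10) holds with $Y_j$ in place of $x_j$. We work on this event. The constants $C,c>0$ may depend on $R$ and $\mathcal F$.

*Step 1: a returning path passes a flexible point at a small but controlled distance.* Let $j_0$ be the last step with $|v_{j_0}|>\delta$. Then $|v_{j_0+1}|\ge c\delta$. For $j>j_0$ write
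$$v_j=a_jY_j+w_j,\qquad a_j\in\mathfrak g,\qquad w_j\perp\mathfrak gY_j,\qquad t_j=|w_j| .$$
Eq. (10) gives $|a_j|\le1$. Since $f_\theta$ commutes with the symmetries,
$$v_{j+1}=a_jY_{j+1}+Df_{\theta_{j+1}}(Y_j)\,w_j+O(\delta^2).$$
It follows that
$$|a_{j+1}-a_j|\le e^{o(n)}(t_j+\delta^2),\qquad t_j\le C(t_{j+1}+\delta^2).\tag{16}$$
As $a_n=0$, the first inequality forces $t_{j_1}\ge\delta e^{-o(n)}$ for some $j_1>j_0$. Propagating backwards from $v_n=0$ gives $t_{j_1}\le C^{n-j_1}n\epsilon$, so $n-j_1$ is at least a fixed fraction of $n$. The next visit to $\mathcal F$ comes within $o(n)$ steps. By the second inequality in (16), at this visit $j<n-J$ we have
$$(Y_j,\theta_{j+1},\dots,\theta_{j+J})\in\mathcal F,\qquad |v_j|\le\delta,\qquad t_j\ge\delta^{3/2}.\tag{17}$$

Let $\mathcal W_j$ be the event that (17) holds, that $|X|,|X'|\le R+1$, and that the kicks of both paths up to step $j+J$ are at most $n$. This event involves no later steps. We have shown that every path counted in $p^{far}$ belongs to some $\mathcal W_j$.

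*Step 2: the next $J$ ripples spread the pair.* Fix $x=Y_j$ and $x'=x+v$, where $v=v_j$, and put $t=t_j$. Consider the map from these $J$ ripples to the pair of noiseless images of $x$ and $x'$. By Eq. (8), its derivative in the direction with Hamiltonian $H$ has norm comparable to
$$|\nabla H(x)|+|\nabla H(x')-\nabla H(x)| .\tag{18}$$
Let $\zeta,\zeta'\perp\mathfrak gx$. On $\mathcal F$, flexibility provides Hamiltonians $H_\zeta$ and $H'_{\zeta'}$, linear in $\zeta$ and $\zeta'$ with bounded coefficients, such that
$$\nabla H_\zeta(x)=\zeta,\qquad \nabla H'_{\zeta'}(x)=0,\qquad \nabla^2H'_{\zeta'}(x)\,v=t\zeta' .$$
For their sum, the difference in (18) is $t\zeta'+O(\delta|\zeta|+\delta^2|\zeta'|)$. So the derivative has at least $4M'-4$ singular values of size $c\delta^{3/2}$ or more.

Cover the ripples allowed by (17) with $O(\delta^{-3M'J/2})$ balls whose radius is a small multiple of $\delta^{3/2}$. Second derivatives are bounded. In each ball, therefore, the map contracts distances by a factor no smaller than $c\delta^{3/2}$ on a family of parallel slices of dimension $4M'-4$. By Fubini's theorem and (b), the probability that (17) holds and the pair of images falls in a given ball of radius $r$ is at most
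$$C\delta^{-C_1}r^{4M'-4},\qquad C_1=\tfrac32(M'J+4M').\tag{19}$$

*Step 3: the conserved quantities.* Take $r=Cn^2\epsilon$. Suppose that $\mathcal W_j$ holds and $(Y_{j+J},Y'_{j+J})$ is within $O(n\epsilon)$ of a given pair $(y,y')$. Then the noiseless images are within $r$ of that pair. Also, $\Pi(X)$ and $\Pi(X')$ are within $r$ of $\Pi(y)$ and $\Pi(y')$.

The variable $\Pi(X)$ has a bounded density on bounded sets. So the last condition has probability $O(r^4)$ if $X'$ is independent of $X$, and $O(r^2)$ if $X'=X$. Multiply this by (19) and make one more step of the channel, using $\varphi\le\epsilon^{-2M'}$ and the Gaussian tail. On $\mathcal W_j$, the joint density of $(Y_{j+J+1},Y'_{j+J+1})$ is then at most
$$n^C\delta^{-C_1}\epsilon^{-4M'}\,\epsilon^{4M'-4}\,\epsilon^{4-2s_m}=n^C\delta^{-C_1}\epsilon^{-2s_m}.\tag{20}$$

*Step 4: the bound persists.* Every later step applies a volume-preserving map to the pair and adds independent noise. Neither operation increases the supremum of a density. Hence (20) also bounds the joint density $\rho_j$ of $(Y_n,Y'_n)$ on $\mathcal W_j$.

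By Eq. (14), the mean of $p^{far}$ on our event is at most
$$\sum_j\int_{|y|\le R+1}\rho_j(y,y)\,dy .$$
Markov's inequality gives the lemma with $C_0=C_1+1$. ∎

Since $\kappa$ is arbitrarily small, Eq. (15) and Lemma 5 prove the upper bound in Eq. (11).

### Lower bounds

Let $\tilde p$ be any probability density depending only on $\theta$, and also on $X$ when $m=0$. Integration over the set where $p_m<e^{-s}\tilde p$ gives
$$\Pr\{p_m(Y)<e^{-s}\tilde p(Y)\}\le e^{-s}.\tag{21}$$
So $p_m(Y)\ge e^{-o(n)}\tilde p(Y)$, and we are free to choose $\tilde p$.

For $m=M$, take the uniform density on a large ball. For $m=0$, take the uniform density on the part of that ball where $|\Pi(y)-\Pi(X)|\le Cn^2\epsilon$. This part has volume $O(n^4\epsilon^2)$. In both cases we obtain $p_m(Y)\ge\epsilon^{-2s_m}e^{-o(n)}$.

It remains to treat the event $M'-m-\tau h_m>s_m$. On it, either $\lambda_*=0$, or $q=2(M'-m)>0$ and $q\lambda_*\le h_m$. In both cases $2\tau\lambda_*<1$, so $\epsilon e^{\lambda_*n}$ is exponentially small.

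Take all kicks $\xi'_j$ equal to zero, and prescribe any value of $\mathcal B$ of size at most $\epsilon$. The equations for $u_j$ have linear part $\mathcal T$, forcing $O(n\epsilon)$, and a remainder with Lipschitz constant $O(\max_j|u_j|+\epsilon e^{o(n)})$. By Lemma 3 and the contraction principle, they have a solution with
$$|u_j|\le\epsilon e^{\lambda_*(n-j)+o(n)} .$$
The Jacobian estimate of Lemma 3 applies along these paths. Their initial points therefore fill a set of volume at least $\epsilon^{2M'}e^{-nh_m-o(n)}$.

On this set $u_0\to0$ and $|u_n|\le\epsilon e^{o(n)}$. We also have $\mathrm{dist}(u_0,V_m)\le\epsilon e^{o(n)}$. This is immediate when $\lambda_*=0$, and otherwise it follows from $\ker B_0=V_m$.

Let $r=\epsilon e^{\eta n}$ with small $\eta>0$, and let $\tilde p$ be the density of $F_n(X'+r\xi'_0)+r\xi'_n$. Since $P[X]$ is continuous and almost surely positive at $X$, the set just constructed gives
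$$\tilde p(Y)\ge r^{-2M'}r^{-2(M'-m)}\epsilon^{2M'}e^{-nh_m-o(n)} .$$
Apply Eq. (21) and let $\eta\to0$. This proves the Proposition. ∎

## V. Mutual information

*Proof of Theorem 2.* By Eq. (11), the left-hand side of Eq. (7) tends in probability to
$$\max\{M'-\tau h,1\}-\max\{M'-M-\tau h_M,0\}.\tag{22}$$
If $\tau h_M\ge M'-M$, then $M'-\tau h\le M-\tau\sigma$, and (22) agrees with (7).

If $\tau h_M<M'-M$, then $M-\tau\sigma<M'-\tau h$. Both expressions equal $M-\tau\sigma$, provided this number is at least one. That is clear for $\sigma=0$. Otherwise $q=2(M'-M)$ and $\tau\lambda_{q+1}<1/2$, so
$$\tau\sigma<\tfrac12(M'-2-q)=M-\tfrac12M'-1 .$$

It remains to check uniform integrability. By Eq. (21), the negative part of the logarithm in Eq. (7) has an exponential tail. If $g$ is the standard complex Gaussian density, then
$$\log\frac{P[Y|X]}{P_{out}[Y]}\le M'\log\epsilon^{-2}+|Y|^2+\log\frac{g(Y)}{P_{out}[Y]} .$$
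The second term has bounded mean, and the third has an exponential upper tail by Eq. (21). After division by $\log\mathrm{SNR}$, convergence in probability therefore implies convergence in $L^1$. ∎

*Comparison with the Gaussian approximation.* For the channel (4), the normalization factors of Ref. [13] are built from
$$G=\sum_{j=0}^n(DF_j)^{-1}(DF_j)^{-\top},\qquad \mathcal K=G^{-1},$$
with derivatives taken at $X$. Let the subscripts $11$ and $22$ denote restriction to $V$ and to its orthogonal complement. Then
$$\Lambda_1=\frac{\sqrt{\det\mathcal K_{11}}}{(\pi\epsilon^2)^{M}},\qquad \Lambda_2=\frac{(\det G_{22})^{-1/2}}{(\pi\epsilon^2)^{M'-M}},\qquad \Lambda=\Lambda_1\Lambda_2 .$$
The matrix $2\mathcal K_{11}/\epsilon^2$ is the Fisher information about the input in the linearized channel. For $\gamma=0$, all eigenvalues of $\mathcal K_{11}$ equal $1/(n+1)$.

**Theorem 3.** *Under (a)–(c), almost surely as $n\to\infty$,*
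$$\Lambda_1=\epsilon^{-2M}e^{-n\sigma+o(n)},\qquad \Lambda_2=\epsilon^{-2(M'-M)}e^{-n(h-\sigma)+o(n)} .$$
*If $2M\le M'+2$, at least $2M-4$ of the $2M$ eigenvalues of $\mathcal K_{11}$ stay bounded away from zero.*

*Proof.* With $w_i=\langle w,b_i(0)\rangle$, Eq. (9) gives
$$w^\top Gw=\sum_j\Big|\sum_iw_ib_i^*(j)\Big|^2=e^{o(n)}\sum_iw_i^2\,e^{2n\max(-\lambda_i,0)} .$$
For the lower bound, pair the term $j=n$ or $j=0$ with $b_i(j)$. Hence $\det G=e^{2nh+o(n)}$.

By Lemma 2, the last $q$ coordinates $w_i$ are linearly independent on the orthogonal complement of $V$. The Cauchy–Binet formula then gives $\det G_{22}=e^{2n(h-\sigma)+o(n)}$. The first claim follows from $\det\mathcal K_{11}=\det G_{22}/\det G$.

On the span of the $b_i^*(0)$ with $\lambda_i>0$, the form $G$ is bounded uniformly in $n$. Therefore
$$v^\top\mathcal Kv=\sup_w\frac{\langle w,v\rangle^2}{w^\top Gw}$$
is at least a constant times the squared distance from $v$ to the vectors with nonpositive exponent. Lemma 2 gives the second claim. ∎

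Thus, for $2M\le M'+2$, the noise of the linearized channel accumulates in at most four input directions. The mechanism resembles the stability of Kalman filters with random coefficients [23].

Theorem 3 also lets us write the Proposition as
$$P[Y|X]=e^{o(n)}\max\{\Lambda,\mathrm{SNR}\},\qquad P_{out}[Y]=e^{o(n)}\max\{\Lambda_2,1\}.\tag{23}$$
For $M<M'$, the contribution of a given input to Eq. (2) is therefore correct at leading order up to
$$n_*=\frac{M'-M}{h-\sigma}\,\log\mathrm{SNR},$$
and it fails immediately beyond this distance. If $2M<M'+2$, then $n_*$ exceeds $\log\mathrm{SNR}/(2\lambda_1)$, the distance at which the linearized noise reaches the size of the signal. In that case Eq. (2) remains correct at leading order after the linearization used to derive it has broken down.

## VI. Conclusion

For the channel (4) under assumptions (a)–(c), we have found the leading term of the mutual information at every distance proportional to $\log\mathrm{SNR}$. The rate of information loss need not equal the rate $h$ of entropy production. It is initially $\sigma$, which vanishes exactly when $2M\le M'+2$. It becomes $h$ once the empty modes are saturated, and the loss stops at the level $\log\mathrm{SNR}$ set by the two conserved quantities.

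The result concerns a fixed input distribution and a fixed number of modes, and is not a capacity formula. The proof gives no numerical lower bound on the exponents, which may be small when the ripple or the nonlinearity is weak. It does not cover the ripple-free equation, distributed noise, or the limit $M'\to\infty$.

## Supplementary Materials

### A. Proof of Lemma 1

We first prove fullness for an algebra of polynomials. We then realize these polynomials as leading Taylor terms of combinations of the functions $N_k\circ F_j$.

Let $a+b=c+d$ and $0<|(a-c)(a-d)|<M'$. Write $\nu=(a,b;c,d)$ for the vector $e_a+e_b-e_c-e_d$, and put
$$Q_\nu=\psi_a\psi_b\bar\psi_c\bar\psi_d,\qquad \partial_\nu=\sum_k\nu_k\,\partial/\partial N_k .$$
Let $\mathcal A$ be the real Lie algebra generated under the Poisson bracket by the $N_k$ and the real and imaginary parts of the $Q_\nu$. It is spanned by homogeneous invariant polynomials. Their flows conserve the norm and so exist for all times.

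*Transport.* Let $g_t$ be one of these flows and let $H\in\mathcal A$. The jet of $H\circ g_t$ at $x$ is analytic in $t$, and its Taylor coefficients are jets of iterated brackets. It is therefore the jet at $x$ of an element of $\mathcal A$. The same holds for any composition $g$ of such flows. In particular, fullness of $\mathcal A$ at $g(x)$ implies fullness at $x$.

*First derivatives.* Suppose all components of $x$ are nonzero. The $M'-2$ vectors $(a-1,a+1;a,a)$ are linearly independent. In polar coordinates one sees that the corresponding $dQ_\nu$, together with the $dN_k$, span all $2M'-2$ covectors annihilating $\mathfrak gx$.

*Second derivatives in the $N_k$.* For polynomials $u,p$ in the $N_k$ we have, up to nonzero constant factors,
$$\{Q_\mu,\bar Q_\mu\}=\partial_\mu|Q_\mu|^2,\qquad \{uQ_\nu,p\}=u\,(\partial_\nu p)\,Q_\nu .$$
Fix $\nu=(1,3;2,2)$ and put $u_\mu=\partial_\nu\partial_\mu|Q_\mu|^2$. The complexification of $\mathcal A$ then contains $Q_\nu$ times any polynomial in the $u_\mu$. In particular it contains
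$$\big(u_\mu-u_\mu(x)\big)\big(u_{\mu'}-u_{\mu'}(x)\big)\,Q_\nu/Q_\nu(x).$$
This function has zero gradient at $x$, and its Hessian is proportional to $du_\mu\,du_{\mu'}$. Direct differentiation at $N_1=\dots=N_{M'}=1$ gives:

| $\mu$ | $-\frac12\nabla_Nu_\mu$ |
|---|---|
| $(1,3;2,2)$ | $6e_2$ |
| $(1,k;2,k-1)$, $k\ge5$ | $2e_{k-1}+e_k$ |
| $(2,5;3,4)$ | $-e_4-2e_5$ |
| $(1,4;2,3)$ | $-e_2+2e_3+e_4$ |
| $(1,5;3,3)$ | $e_1-e_3+3e_5$ |

These vectors span $\mathbb R^{M'}$. Hence, on an open dense set $\mathcal O$ of points with nonzero components, the $du_\mu$ span $L=\mathrm{span}\{dN_k\}$.

For $x\in\mathcal O$, let $\mathfrak h$ be the Lie algebra of Hessians of elements of $\mathcal A$ with zero gradient at $x$. We have shown that $\mathrm{Sym}^2L\subset\mathfrak h$.

*All second derivatives.* For a short flow $g$, put $L_g=\mathrm{span}\{d(N_k\circ g)(x)\}$. Transport gives $\mathrm{Sym}^2L_g\subset\mathfrak h$. Differentiation along the flows shows that the sum of the $L_g$ contains the real and imaginary parts of every $dQ_\mu$. It therefore contains every covector annihilating $\mathfrak gx$.

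Let $S\supset L$ be a maximal subspace with $\mathrm{Sym}^2S\subset\mathfrak h$. We claim that $L_g\subset S$. If the symplectic pairing of $S$ with $L_g$ vanishes, then $L_g\subset L$, because $L$ is Lagrangian. Otherwise we use
$$\{\zeta^2,\zeta'^2\}=4\{\zeta,\zeta'\}\,\zeta\zeta',\qquad \zeta\in S,\quad \zeta'\in L_g .$$
It gives $\zeta\zeta'\in\mathfrak h$ for a dense set of pairs, and hence for all pairs. Thus $\mathrm{Sym}^2(S+L_g)\subset\mathfrak h$, and maximality proves the claim. So $\mathcal A$ is full on $\mathcal O$.

*A point of $V$.* Start from $x\in V$ with all in-band components nonzero. If modes $a-1$ and $a$ are occupied and mode $a+1$ is empty, the flow of $\mathrm{Re}\,Q_{(a-1,a+1;a,a)}$ gives
$$\dot\psi_{a+1}\propto\bar\psi_{a-1}\psi_a^2\ne0 .$$
The same works to the left. A sequence of short flows therefore occupies every mode.

From there the flows cover a neighborhood in the level set of $\Pi$, by the statement on first derivatives. Varying $x$ in $V$ varies $\Pi$ over an open set. So an open set is reachable from $V$, and it meets $\mathcal O$. By transport, $\mathcal A$ is full at some $x^0\in V$. Choose homogeneous $H_1,\dots,H_D\in\mathcal A$ whose jets at $x^0$ form a basis, and let $r\ge4$ bound their degrees.

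*Realization by the ripple.* Let $\mathcal S$ be the span of the Taylor polynomials of order $r$ at the origin of the functions $N_k\circ F$. Here $F$ runs over all finite compositions of maps $f_\theta$, including the identity.

Composition with $f_\theta$ maps the finite-dimensional space $\mathcal S$ injectively into itself, and hence onto itself. So $\mathcal S$ is preserved by the group generated by the $f_\theta$. This group contains $R_\theta=f_0^{-1}f_\theta$. It also contains $F^{-1}R_{te_k}F$, which is the flow of $N_k\circ F$. Therefore $\mathcal S$ is closed under Poisson brackets truncated at order $r$.

Average $N_k\circ\Phi\circ R_\theta$ over all $\theta$ against $e^{-i\nu\cdot\theta}$. By first-order perturbation theory in Eq. (3), the quartic term of the result is a nonzero multiple of
$$\gamma\,\nu_k\,Q_\nu\int_0^\ell e^{2i\beta\Delta^2(a-c)(a-d)z}\,dz ,$$
and there are no lower terms. By (a), the phase at $z=\ell$ has modulus less than $2\pi$, so the integral is nonzero. Thus all generators of $\mathcal A$, and hence all the $H_i$, are leading terms of elements of $\mathcal S$.

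A single ripple sequence suffices to span $\mathcal S$. Suppose the functions $N_k\circ F_i$, $i\le j$, span a proper subspace. Since $\mathcal S=\mathcal S\circ F_j$, some $N_k\circ F\circ F_j$ lies outside it. Append $F$ to the sequence and repeat. This ends after finitely many steps and defines $J$.

For this sequence, the span of the $N_k\circ F_j$, $j<J$, contains functions $\tilde H_i$ with leading terms $H_i$. As $s\to0$, the functions $s^{-\deg H_i}\tilde H_i(s\,\cdot)$ converge to $H_i$ locally in $C^2$. So the span is full at $sx^0$ for small $s>0$. Fullness is the nonvanishing of a minor that is analytic in $(x,\theta_1,\dots,\theta_J)$. It therefore holds almost everywhere, both for $x\in V$ and for $x\in\mathbb C^{M'}$. ∎

### B. Proof of Lemma 4

We construct a noisy path from a noiseless one, and check that the construction almost preserves probability.

Write $\alpha=(X,\theta_1,\dots,\theta_J)$ and $\theta^+=(\theta_j)_{j>J}$. Start with independent $\alpha^*$, $\theta^+$ and $\xi$, where $\alpha^*$ has the law of $\alpha$. Add two independent standard Gaussian real matrices $S_0,S_1$ of size $2M'$. At an arbitrarily small cost in probability, assume $|X^*|<R$ and $|\xi_j|\le n$ for $j\le n$.

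*Steps $J$ to $n$.* Along the noiseless trajectory from $y=x_J^*$ consider
$$\mathcal Uv=\big((v_j-A_jv_{j-1})_{J<j\le n},\ S_0v_J+S_1v_n\big).$$
Apply Lemma 3 with $m=0$, for which $\lambda_*=0$. It shows that the recursion can be solved for any forcing with a loss $e^{o(n)}$. It also shows that homogeneous solutions satisfy $\max_j|v_j|\le e^{o(n)}|(v_J,v_n)|$.

These pairs $(v_J,v_n)$ form a subspace of dimension $2M'$. In an orthonormal basis of it, $(S_0,S_1)$ acts as a square standard Gaussian matrix. Hence, for some deterministic $\eta_n\to0$, we have $\|\mathcal U^{-1}\|<e^{\eta_nn}$ with probability tending to one. Given $\theta^+,S_0,S_1$, let $\mathcal D$ be the open set of $y$ with $|y|<R$ for which this bound holds.

Let $y\in\mathcal D$. By the contraction principle, there is exactly one path with noise $\xi$ whose deviation $v$ from the noiseless trajectory satisfies $\max_j|v_j|\le\sqrt\epsilon$ and $S_0v_J+S_1v_n=0$. This deviation is $O(n\epsilon e^{\eta_nn})$. Denote the starting point of the path by $\Sigma(y)$. The map $\Sigma$ is smooth by the implicit function theorem.

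Let $\Gamma_\xi(y)=S_0y+S_1y_n$, where $y_n$ is the endpoint of the path from $y$ with noise $\xi$. By construction,
$$\Gamma_\xi\circ\Sigma=\Gamma_0 .\tag{24}$$
Two points of $\mathcal D$ with the same image under $\Sigma$ have trajectories within $\sqrt\epsilon$ of each other and the same value of $\Gamma_0$. The uniqueness statement with $\xi=0$ shows that they coincide. So $\Sigma$ is injective.

As in Lemma 3, $|\det D\Gamma_0|$ and $|\det D\Gamma_\xi|$ are the moduli of the determinants of $\mathcal U$ along the two paths. These paths are exponentially close, so the ratio tends to one. By Eq. (24), $|\det D\Sigma|\to1$ uniformly on $\mathcal D$.

*The first $J$ steps.* The map $\alpha\mapsto x_J$ is a submersion almost everywhere, as shown in deriving (F2). Up to arbitrarily small probability, cover its domain by finitely many disjoint compact sets, each lying in a chart $\alpha=(x_J,u)$. In such a chart, the noisy map $\alpha\mapsto(Y_J,u)$ is $O(n\epsilon)$-close to the identity in $C^1$. Define $\alpha$ by
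$$(Y_J,u)=(\Sigma(x_J^*),u^*).$$
The noisy path determined by $(\alpha,\theta^+,\xi)$ satisfies the estimate in the lemma.

For fixed $\theta^+,\xi,S_0,S_1$, the map $\alpha^*\mapsto\alpha$ is injective, tends uniformly to the identity, and has Jacobian of modulus $1+o(1)$. Such a map changes a fixed probability density by $o(1)$ in total variation, apart from the discarded mass. This is clear for continuous densities of compact support, and follows in general by approximation in $L^1$.

Let $R$ and the compact sets grow slowly with $n$. The law of $(\alpha,\theta^+,\xi)$ then differs from the true law by $o(1)$ in total variation. Changing these variables on an event of probability $o(1)$ gives the required coupling. ∎

## References

1. W. H. Zurek and J. P. Paz, Phys. Rev. Lett. **72**, 2508 (1994).
2. R. Schack and C. M. Caves, Phys. Rev. E **53**, 3387 (1996).
3. T. Goldfriend and J. Kurchan, arXiv:2010.06068.
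4. W. Cao, S. Chen, and H. Zhang, arXiv:2612.07053.
5. C. E. Shannon, Bell Syst. Tech. J. **27**, 379 (1948).
6. P. P. Mitra and J. B. Stark, Nature **411**, 1027 (2001).
7. R.-J. Essiambre, G. Kramer, P. J. Winzer, G. J. Foschini, and B. Goebel, J. Lightwave Technol. **28**, 662 (2010).
8. M. Secondini and E. Forestieri, J. Lightwave Technol. **35**, 893 (2017).
9. K. S. Turitsyn, S. A. Derevyanko, I. V. Yurkevich, and S. K. Turitsyn, Phys. Rev. Lett. **91**, 203901 (2003).
10. M. I. Yousefi and F. R. Kschischang, arXiv:1410.1924.
11. G. Kramer, M. I. Yousefi, and F. R. Kschischang, arXiv:1503.07652; see also arXiv:1502.06455.
12. M. I. Yousefi, arXiv:1610.06458; M. Sefidgaran and M. Yousefi, IEEE Trans. Inf. Theory **68**, 2460 (2022).
13. I. S. Terekhov, A. V. Reznichenko, and S. K. Turitsyn, *Calculation of mutual information for nonlinear communication channel at large SNR*, arXiv:1607.01184.
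14. P. Kazakopoulos and A. L. Moustakas, arXiv:2502.17702.
15. B. Chen and G. W. Wornell, IEEE Trans. Commun. **46**, 881 (1998).
16. G. Kramer, arXiv:1705.00454, Appendix G.
17. F. Ledrappier, *Positivity of the exponent for stationary sequences of matrices*, Lecture Notes in Math. **1186**, 56 (1986).
18. J. Bedrossian and S. Punshon-Smith, arXiv:2106.13748.
19. A. Agazzi, J. C. Mattingly, and O. Melikechi, arXiv:2210.02958.
20. B. R. Hunt and V. Yu. Kaloshin, Nonlinearity **10**, 1031 (1997).
21. A. Katok, Publ. Math. IHÉS **51**, 137 (1980).
22. L. Arnold, *Random Dynamical Systems* (Springer, 1998).
23. P. Bougerol, SIAM J. Control Optim. **31**, 942 (1993).
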